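# Stratifying recursive aggregates in answer set programming: lower bounds for order-free rewritings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive aggregates can be compiled away once a program is ground. This paper asks whether they can be traded for stratified aggregates before grounding. The target programs are order-free: they may test the constants of a database for equality, but not order them. They may use function symbols, arbitrary arithmetic, and arbitrary aggregation functions. The main result concerns company control, the standard example of recursion through a monotone sum. Every order-free normal program that computes it with $d$ layers of aggregates, and has a unique stable model after each layer, derives $2^{\Omega(n^{1/(3d+3)})}$ atoms on some tree-like instances with $n$ companies. Without function symbols, no such program exists. With them, $2^{O(n^{1/d}\log n)}$ atoms suffice on tree-like instances for $d\ge1$. For the function-free programs of this class, the layers form a strict hierarchy, and the monotone aggregates whose recursion can be eliminated are characterized. Finally, an order-free modular rewriting of a monotone count into stratified aggregates can have polynomial-size stable models if disjunction is allowed, and cannot otherwise. No complexity-theoretic assumption is used.

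## 1 Introduction

Answer set programming (ASP) describes problems by logic rules whose stable models represent the solutions (Gelfond and Lifschitz 1991; Brewka et al. 2011). Aggregates let a rule refer to the size or total weight of a set of atoms, and that set may depend on the rule itself. The best-known example is *company control* (Mumick et al. 1990; Ross and Sagiv 1997). A holding $c$ controls a company if more than half of its shares belong to $c$ or to companies that $c$ controls:

$$
\begin{aligned}
\mathit{ctl}(c)&\leftarrow\\
\mathit{ctl}(Y)&\leftarrow \mathit{half}(Y,B)\wedge \mathrm{SUM}\{N,Z:\mathit{ctl}(Z)\wedge \mathit{owns}(Z,Y,N)\}>B
\end{aligned}\tag{1}
$$

Programs like (1) have motivated many semantics for recursive aggregates (Faber et al. 2011; Ferraris 2011; Liu and Stoller 2022; Alviano et al. 2023). The ASP-Core-2 standard, on the other hand, accepts only non-recursive, or *stratified*, aggregates (Calimeri et al. 2020). For ground programs the difference can be bridged. Alviano, Faber, and Gebser (2015) reduce the common aggregates to monotone ones by a translation that is polynomial, faithful, and modular in the sense of Janhunen (2006). They also observe that normalization (Bomanson et al. 2014) then removes aggregates altogether.

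These translations produce a different program for each instance. They therefore leave open whether recursion through aggregates adds anything to the modeling language, or whether a fixed program with stratified aggregates could replace (1).

If constants are ordered, as they are in current grounders, stratified Datalog already expresses every polynomial-time query (see Dantsin et al. 2001). Language constructs are thus usually compared on unordered databases. In that setting, Mumick and Shmueli (1995) proved that stratified aggregates cannot count paths when arithmetic is absent, and that they express every computable query when function symbols are present. The first result does not concern company control, and the second does not provide a polynomial bound.

This paper shows that, without an order, recursion through aggregates cannot be stratified efficiently. Call a program *deterministic* if it has a unique stable model after each of its layers of aggregates. The following results hold for order-free programs.

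- A deterministic normal program computing company control must derive $2^{n^{\Omega(1/d)}}$ atoms, where $d$ is its number of layers. Without function symbols, no such program exists (Theorem 1).
- On tree-like instances, which include the hard ones, the exponent $1/d$ is optimal up to a constant factor (Theorem 2).
- For deterministic function-free normal programs, every additional layer adds expressive power (Theorem 3). Recursion through a monotone aggregate can be rewritten into this class exactly if the aggregate ignores multiplicities above a fixed bound (Theorem 4).
- For modular rewritings, determinism need not be assumed. Stratifying a monotone count with polynomially many atoms is possible with disjunction and impossible without it (Theorem 5).

Section 2 fixes the language. The hard instances are built in Section 3.1 and analyzed in Section 3.2. Section 3.3 presents the rewritings behind the upper bounds, and Section 3.4 states the theorems. Related work and open questions follow, and all proofs are in Appendix A.

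## 2 Background

Terms are built from variables, integers, constants, and function symbols. An infinite set of constants, called *names*, is reserved for databases and does not occur in programs. A *database* is a finite set of ground atoms whose arguments are constants or integers. A *renaming* is a permutation of the names, and it acts on all expressions.

A *built-in* is any relation on ground terms that is invariant under renamings. This covers equality, list membership, and all relations on integers, computable or not. It excludes an order on names, and in this sense **all programs in this paper are order-free**. A term such as $I+1$ abbreviates a fresh variable and a built-in.

An *aggregation function* $\alpha$ maps sets of ground tuples to ground terms without names. It must satisfy $\alpha(S)=\alpha(S')$ whenever some bijection from $S$ to $S'$ sends every tuple to a renamed copy of itself, where the renaming may depend on the tuple. The *weight* of a tuple is its first component if that is an integer, and $0$ otherwise. Every integer-valued function of the multiset of weights is an aggregation function.

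An *aggregate* has the form $\alpha\{\bar t:\varphi\}\odot u$. Here $\bar t$ is a tuple of terms, $u$ is a term, $\odot$ is a binary built-in, and $\varphi$ is a conjunction of atoms, negated atoms ${\sim}p$, and built-ins. A *rule* has the form

$$p_1\vee\dots\vee p_m\leftarrow l_1\wedge\dots\wedge l_k$$

where the $p_i$ are atoms, and each $l_j$ is an atom, a negated atom, a built-in, or an aggregate. An empty head is written $\bot$.

A *program* is a finite set of rules. It is *normal* if $m\le1$ in every rule. It is *function-free* if it has no function symbols and its variables range over constants and integers. It has *width* $\ell\ge1$ if every body contains at most $\ell$ non-negated atoms, including those inside aggregates.

A variable is *global* in a rule if it occurs outside braces, and *local* otherwise. An *instance* of a rule replaces the global variables by ground terms, in such a way that every name introduced occurs in a positive body atom outside braces. In a set $M$ of ground atoms, an aggregate of an instance *collects* the tuples $\bar t\eta$ such that $\varphi\eta$ is true in $M$. Here $\eta$ ranges over the substitutions of local variables whose names occur in the instance or in a positive atom of $\varphi\eta$. The aggregate is true if $\alpha(S)\odot u$ holds for the collected set $S$. For safe programs, the two conditions on names are no restriction.

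A program $\Pi$ has *depth* $d$ if it can be divided into layers $\Pi_0,\dots,\Pi_d$ such that

- $\Pi_0$ contains no aggregates, and
- a predicate in a head of $\Pi_i$ occurs neither in an earlier layer nor inside an aggregate of $\Pi_i$.

The aggregates of such a program are *stratified*. Recursion and negation within a layer are unrestricted.

The *reduct* $\Pi^M$ consists of the instances whose negated atoms, built-ins, and aggregates are true in $M$, with these literals deleted. The set $M$ is a *stable model of $\Pi$ on* a database $D$ if it is a minimal model of $\Pi^M\cup D$. Recursive aggregates appear below only in source programs. They are monotone and are kept in the reduct, as in Faber et al. (2011) and Ferraris (2011). In particular, the only stable model of (1) is its least model.

A program of depth $d$ is *deterministic on $D$* if $\Pi_0\cup\dots\cup\Pi_i$ has exactly one stable model on $D$ for every $i\le d$. It is *deterministic* if this holds on all databases under consideration. This covers constraint-free normal programs whose negation is stratified or locally stratified. It also covers guessing within a layer, provided that the same layer eliminates all guesses but one.

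A *company database* describes $n$ companies, represented by names, and the holding $c$. It has one fact $\mathit{half}(y,b)$ for every company $y$, where $b$ is half the number of shares of $y$, rounded down. For every company $y$ and every $z$ that is a company or $c$, it has at most one fact $\mathit{owns}(z,y,k)$, where $k>0$. It is *tree-like* if ownership is acyclic and every company holds shares in at most one other. A program *computes company control* if, on every company database, it has exactly one stable model, with the same $\mathit{ctl}$-atoms as the least model of (1).

**Example 1.** The following normal program has depth 2:

$$
\begin{aligned}
\mathit{num}(I)&\leftarrow \mathrm{COUNT}\{Y:\mathit{half}(Y,B)\}\ge I\wedge I\ge 1\\
\mathit{by}(c,I-1)&\leftarrow\mathit{num}(I)\\
\mathit{by}(Y,I)&\leftarrow \mathit{half}(Y,B)\wedge\mathit{num}(I)\wedge{\sim}\mathit{late}(Y,I)\\
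\mathit{late}(Y,I)&\leftarrow \mathit{half}(Y,B)\wedge\mathit{num}(I)\wedge{\sim}\mathit{by}(Y,I)\\[4pt]
\mathit{ok}(Y,I)&\leftarrow \mathit{half}(Y,B)\wedge\mathit{num}(I)\wedge\mathrm{SUM}\{N,Z:\mathit{by}(Z,I-1)\wedge\mathit{owns}(Z,Y,N)\}>B\\
\bot&\leftarrow\mathit{by}(Y,I)\wedge Y\ne c\wedge{\sim}\mathit{ok}(Y,I)\\
\bot&\leftarrow\mathit{late}(Y,I)\wedge\mathit{ok}(Y,I)\\
\mathit{ctl}(Y)&\leftarrow\mathit{ok}(Y,I)\qquad\qquad \mathit{ctl}(c)\leftarrow
\end{aligned}
$$

By induction on $i$, the constraints force $\mathit{by}(y,i)$ to hold exactly if the recursive rule of (1) derives $\mathit{ctl}(y)$ within $i$ steps. Hence the program computes company control. It is not deterministic, because its first four rules have $2^{n^2}$ stable models. A fixpoint computation has been replaced by a search. ■

## 3 Stratification

A deterministic program can do much more than unfold (1) a fixed number of times. Recursion within a layer can follow arbitrarily long chains of companies that have few shareholders. A single aggregate can also gather information from arbitrarily far away.

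**Example 2.** Let $K\ge1$, and build trees with signs $+$ and $-$ as follows. A leaf is owned by $c$ if its sign is $+$. An inner node has $2K+1$ children, each holding one of its shares, and exactly $K+1$ of them have the sign of their parent. Then $c$ controls precisely the nodes with sign $+$.

Although every majority is as narrow as possible, one layer of aggregates tells two roots of equal height and opposite sign apart. By induction, the positive root has exactly one more positive leaf below it than the negative root, and these leaves can be counted. ■

The construction below keeps the narrow majorities, which stop ordinary rules. Between consecutive majorities it inserts a parity formula, which stops aggregates.

### 3.1 Hard instances

Fix $d\ge0$ and $s\ge3$, and let $K:=2^s-1$. The forest $T$ consists of two trees whose roots are gates of level $d+1$. Its nodes are names, and they are arranged as follows.

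- A *gate* of level $0$ is a leaf. A gate of level $j+1$ has $2K+1$ children, called *voters*. Each voter is an or-node of level $j$ and rank $s$.
- An *or-node* of level $j$ and rank $q$ has two children, which are *and-nodes* of level $j$.
- Each of these and-nodes has a left and a right child of level $j$. They are or-nodes of rank $q-1$ if $q>1$, and gates if $q=1$.

A *labeling* gives a sign to every gate and or-node, and a pair of signs to every and-node. It is *proper* if the following conditions hold.

- **(L1)** The two roots have different signs.
- **(L2)** The children of an or-node with sign $a$ carry the two pairs $(x,y)$ whose product is $a$.
- **(L3)** The left and right child of an and-node labeled $(x,y)$ have the signs $x$ and $y$, respectively.
- **(L4)** A non-leaf gate with sign $a$ has $K+1$ children with sign $a$ and $K$ with the opposite sign.

A labeling is *loose* if it satisfies (L1)–(L3) and every non-leaf gate has at least $K$ children of each sign. None of the conditions on a loose labeling relates labels on different levels.

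Fix a proper labeling $\lambda$, and call the roots $r_+$ and $r_-$ according to their signs. A node is *positive* if its label is $+$ or $(+,+)$. The company database $D_{d,s}$ contains

- $\mathit{owns}(z,y,1)$ for every child $z$ of a node $y$;
- $\mathit{owns}(c,y,1)$ for every or-node $y$ and every positive leaf $y$;
- $\mathit{half}(y,0)$ for leaves, $\mathit{half}(y,1)$ for or-nodes and and-nodes, and $\mathit{half}(y,K)$ for non-leaf gates.

**Proposition 1.** *The database $D_{d,s}$ is tree-like and has $n<2^{(s+1)(3d+3)}$ companies. The companies controlled by $c$ are exactly the positive nodes. In particular, $c$ controls $r_+$ but not $r_-$.*

### 3.2 What a layer can see

Let $G$ be the group of automorphisms of the unlabeled forest $T$ that preserve left and right children. Its elements act as renamings.

A set of nodes is *closed* if it contains the parent of each of its non-root members. Its *spread* is the number of voters in it. For an expression $e$ whose names are in $T$, let $\mathit{cl}(e)$ be the least closed set containing these names. The spread of $e$ is that of $\mathit{cl}(e)$. Spread is subadditive and invariant under $G$.

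The first lemma says that a closed set of small spread cannot reveal a majority.

**Lemma 1.** *Let $\mu,\nu$ be loose labelings, let $C\subseteq C'$ be closed, and let $g\in G$ satisfy $\nu(gv)=\mu(v)$ for all $v\in C$. Assume that*

1. *$C'$ has spread at most $K$, or*
2. *$\mu$ and $\nu$ are proper.*

*Then some $g'\in G$ agrees with $g$ on $C$ and satisfies $\nu(g'v)=\mu(v)$ for all $v\in C'$. The same holds within a single subtree whose root is in $C$.*

The second lemma says that a few inputs of a parity formula reveal nothing about its value. The *ports* of an or-node are the gates of the same level below it. A gate is regarded as having rank $0$ and itself as its only port.

**Lemma 2.** *Let $u$ be a gate or an or-node of rank $q$. Let $L$ be a set of nodes contained in the subtrees of fewer than $2^q$ ports of $u$. Choose uniformly a proper labeling of the subtree of $u$ that gives $u$ the sign $a$. The distribution of its restriction to $L$ does not depend on $a$.*

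An element $g\in G$ is *$t$-preserving on* a closed set $C$ if $\lambda(gv)=\lambda(v)$ for all $v\in C$ of level at most $t$. A set $R$ of expressions with names in $T$ is *$t$-invariant* if

$$e\in R\iff ge\in R\qquad\text{whenever $g$ is $t$-preserving on }\mathit{cl}(e).$$

The implication from left to right suffices, because $g^{-1}$ is $t$-preserving on $\mathit{cl}(ge)$. Intuitively, membership in a $t$-invariant set does not depend on labels above level $t$. The database $D_{d,s}$ is $0$-invariant, and every $t$-invariant set is $(t+1)$-invariant.

The central lemma states that counting over a $t$-invariant set uncovers at most one further level.

**Lemma 3.** *Let $0\le t<d$, and let $R$ be a $t$-invariant set of pairs $(e,\tau)$ of expressions, each pair having spread at most $K$. Let $g$ be $(t+1)$-preserving on $\mathit{cl}(e)$. Then there is a bijection from $\{\tau\mid(e,\tau)\in R\}$ to $\{\tau\mid(ge,\tau)\in R\}$ that sends every $\tau$ to a renamed copy of itself.*

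Lemmas 1 and 3 together show that a program advances by at most one level per layer, as long as its atoms have small spread. An atom of large spread has many symmetric copies, all of which must be derived.

**Lemma 4.** *Let $D$ be a $0$-invariant database. Let $\Pi$ be a normal program of depth $d$ and width $\ell$ that is deterministic on $D$, and let $M$ be its stable model.*

1. *If every atom of $M$ has spread at most $K/\ell$, then $M$ is $d$-invariant. In particular, $p(r_+)\in M$ if and only if $p(r_-)\in M$, for every unary predicate $p$.*
2. *If some atom of $M$ has spread $\sigma$, then $|M|\ge2^\sigma$.*

### 3.3 Rewriting with lists or disjunction

The first rewriting handles tree-like databases with depth $d\ge1$. Layer $0$ contains the fact $p_0(c)$ and computes the reflexive and transitive closure of ownership among companies.

Layer $1$ counts the companies, and also counts for every company $y$ the size of its subtree, which consists of $y$ and its direct and indirect shareholders other than $c$. Let $m:=\lceil n^{1/d}\rceil$. The layer derives $\mathit{class}(y,i)$ for the least $i\ge1$ such that this size is at most $m^i$. For $1\le i\le d$, layer $i$ contains the rules

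$$
\begin{aligned}
p_i(Y)&\leftarrow p_{i-1}(Y)\\
\mathit{acc}_i(Y,\mathit{nil},S)&\leftarrow\mathit{class}(Y,i)\wedge\mathrm{SUM}\{N,Z:p_{i-1}(Z)\wedge\mathit{owns}(Z,Y,N)\}=S\\
\mathit{acc}_i(Y,\mathit{cons}(Z,L),S+N)&\leftarrow\mathit{acc}_i(Y,L,S)\wedge p_i(Z)\wedge\mathit{class}(Z,i)\wedge\mathit{owns}(Z,Y,N)\wedge Z\notin L\\
p_i(Y)&\leftarrow\mathit{acc}_i(Y,L,S)\wedge\mathit{half}(Y,B)\wedge S>B
\end{aligned}\tag{2}
$$

where $p_d$ is $\mathit{ctl}$. Shareholders of lower classes are summed by an aggregate, and the few shareholders of the same class are enumerated in lists.

The second rewriting is modular. It concerns the rule

$$\mathit{goal}\leftarrow\mathit{bound}(B)\wedge\mathrm{COUNT}\{X:p(X)\}>B\tag{3}$$

where $\mathit{bound}$ occurs in no head and the database contains exactly one fact $\mathit{bound}(b)$, with an integer $b\ge0$. Given a program $\Gamma$, call its predicates other than $\mathit{goal}$, $p$, and $\mathit{bound}$ *auxiliary*. Then $\Gamma$ is a *modular replacement* of (3) if the following holds for every aggregate-free program $\Delta$ and database $D$ without auxiliary predicates:

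- the aggregates of $\Gamma\cup\Delta$ are stratified, and
- dropping the auxiliary atoms is a bijection from the stable models of $\Gamma\cup\Delta$ on $D$ to those of $\{(3)\}\cup\Delta$ on $D$.

In the following program, $b$ abbreviates a variable bound by $\mathit{bound}$:

$$
\begin{aligned}
\mathit{yes}\vee\mathit{no}&\leftarrow\\
\bot&\leftarrow\mathit{yes}\wedge\mathrm{COUNT}\{X:p(X)\}\le b\\
\bot&\leftarrow\mathit{no}\wedge\mathrm{COUNT}\{X:p(X)\}> b\\
\mathit{from}(X,1)&\leftarrow\mathit{yes}\wedge p(X)\\
\mathit{at}(X,I)\vee\mathit{from}(X,I+1)&\leftarrow\mathit{from}(X,I)\wedge I\le b\\
\mathit{aux}&\leftarrow\mathit{from}(X,b+1)\\
\mathit{aux}&\leftarrow\mathit{at}(X,I)\wedge\mathit{at}(Y,I)\wedge X\ne Y\\
\mathit{at}(X,I)&\leftarrow\mathit{aux}\wedge p(X)\wedge1\le I\le b\\
\mathit{from}(X,I+1)&\leftarrow\mathit{aux}\wedge p(X)\wedge1\le I\le b\\
\mathit{goal}&\leftarrow\mathit{aux}
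\end{aligned}\tag{4}
$$

When $\mathit{yes}$ holds, a model of the reduct can avoid $\mathit{aux}$ only by placing its $p$-atoms in distinct positions $1,\dots,b$. The guarded use of saturation (Eiter and Gottlob 1995) follows Alviano et al. (2015). There it compensates for non-monotonicity, and here for the missing order.

### 3.4 Properties

The main result is a lower bound that holds even for a program written for one particular instance.

**Theorem 1.**

1. *Let $\Pi$ be an order-free normal program of depth $d$ and width $\ell$ that is deterministic on $D_{d,s}$. If its stable model $M$ has the same $\mathit{ctl}$-atoms as the least model of (1), then*
$$|M|>2^{\,n^{1/(3d+3)}/(3\ell)},$$
*where $n$ is the number of companies.*
2. *No deterministic, order-free, function-free normal program with stratified aggregates computes company control, even on tree-like databases.*

The second part puts no bound on the size of stable models or of the integers in them. The dependence on $d$ in the first part is of the right order.

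**Theorem 2.** *For every $d\ge1$, rewriting (2) is a deterministic order-free normal program of depth $d$. It computes company control on tree-like databases with $2^{O(n^{1/d}\log n)}$ atoms.*

Since a program advances by at most one level per layer, the same instances separate consecutive depths.

**Theorem 3.** *For every $d\ge0$, there is a unary query with the following properties.*

1. *It is computed by a deterministic, order-free, function-free normal program of depth $d+1$ that has no negation and only aggregates of the form $\mathrm{COUNT}\{\cdots\}>B$.*
2. *Every deterministic order-free normal program of depth $d$ computing it derives $2^{\Omega(n^{1/(3d+3)})}$ atoms on some database with $n$ names, for infinitely many $n$. No such program is function-free.*

The construction also identifies the aggregates that cause the difficulty. Let $\alpha$ depend only on the multiset of weights, and let $\odot$ be false unless its right argument is an integer. Consider the condition $\alpha(S)\odot b$ for finite multisets $S$ and integers $b$.

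- The pair $(\alpha,\odot)$ is *monotone* if the condition stays true when $S$ grows.
- It is *bounded* if there is a $k\ge1$, independent of $S$ and $b$, such that adding a weight that already occurs at least $k$ times in $S$ never changes the condition.

A *plain* program over $(\alpha,\odot)$ is a function-free program with atomic heads, whose bodies consist of atoms and possibly recursive aggregates $\alpha\{\bar t:\varphi\}\odot u$. Each $\varphi$ is a conjunction of atoms containing the local variables, and every global variable occurs in a body atom outside braces. For monotone $(\alpha,\odot)$, a plain program has a finite least model on every database.

**Theorem 4.** *For monotone $(\alpha,\odot)$, the following are equivalent.*

1. *The pair $(\alpha,\odot)$ is bounded.*
2. *For every plain program over $(\alpha,\odot)$, some deterministic, order-free, function-free normal program with stratified aggregates yields its least model, up to auxiliary predicates, on every database over its predicates.*

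*In the bounded case, the program in (2) of this list needs arithmetic built-ins but no aggregates.*

For example, $\mathrm{MIN}<$ and $\mathrm{MAX}>$ are bounded. In contrast, $\mathrm{COUNT}>$ and sums of positive weights compared by $>$ are not.

Example 1 escapes Theorem 1 by guessing the entire fixpoint computation, which requires knowing all rules involved in the recursion. A modular rewriting into normal programs has no such escape.

**Theorem 5.**

1. *Program (4) is an order-free modular replacement of (3). A stable model with $k$ atoms over $p$ has $O((b+1)(k+1))$ auxiliary atoms.*
2. *Let $\Gamma$ be an order-free normal modular replacement of (3) with width $\ell\ge2$, and let $\Delta:=\{p(X)\leftarrow\mathit{goal}\wedge\mathit{dom}(X)\}$. For every $b\ge2$, there is a database with $2b+1$ names on which $\Gamma\cup\Delta$ has a stable model with more than $2^{b/\ell}$ atoms.*

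## 4 Related work

Alviano et al. (2015) argue by complexity that a polynomial rewriting of non-convex aggregates into monotone ones must introduce disjunction. Theorem 5 is an unconditional counterpart for the next step, from monotone to stratified aggregates, for modular rewritings in the order-free non-ground language. Their reduction of sums does not depend on how the elements of an aggregate are listed. Normalizations do enumerate the elements, whether they are applied after grounding (Bomanson et al. 2014) or during lazy grounding (Bomanson et al. 2019). Theorems 1 and 5 explain why. The guessing in Example 1 is a variant of level rankings, which Janhunen (2023) develops for monotone and convex aggregates.

The closest earlier results are those of Mumick and Shmueli (1995). Their inexpressibility result, which also serves to compare monotone recursive counting with stratified aggregates (Mazuran et al. 2013), concerns a numeric query and a language without arithmetic. Theorem 1 concerns a yes-or-no property of a company, and allows arbitrary arithmetic and aggregation functions. It also shows that their completeness result for function symbols must incur an exponential cost on a query computable in polynomial time. Hella et al. (2001) bound the power of arbitrary aggregates and arithmetic on unordered data by a locality argument, which does not apply in the presence of recursion. No earlier proof that company control needs recursion through aggregates is known to the author.

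Several ingredients of the proof come from finite model theory. Kolaitis (1991) used game trees to separate stratified negation from fixpoint logic, and Theorems 1 and 3 are analogous statements for aggregates. His trees can be evaluated within a single layer of the language considered here. Lemmas 1 and 3 correspond to ordinary and bijective moves in pebble games (Hella 1996). Hiding information from counting by parity goes back to Cai et al. (1992). Their graphs also defeat recursive counting, whereas the instances here must remain easy for (1).

The trade-off between the number of objects and the size of their supports is used by Blass et al. (1999) and by Anderson and Dawar (2017). The second parts of Lemma 4 and Theorem 5 are elementary arguments of this kind. The symmetry of unique solutions is familiar from implicit definability (Dawar et al. 1995). The new elements are the alternation of narrow majorities with parity formulas and Lemma 3, which limits an aggregate over long tuples to one level of progress.

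## 5 Conclusion

For order-free deterministic normal programs, recursion through monotone aggregates is an essential language feature. Arithmetic, further aggregation functions, and unstratified negation cannot replace it, and function symbols replace it only at a cost of $2^{n^{\Omega(1/d)}}$ atoms. A polynomial rewriting of company control into stratified aggregates must therefore order the constants, introduce disjunction, or leave a guess unresolved at the end of a layer.

Two quantitative questions remain open. On tree-like databases, the optimal exponent lies between $1/(3d+3)$ and $1/d$. On general company databases, no upper bound comparable to Theorem 2 is proved here, and a stronger lower bound may hold.

## References

Alviano, M., Faber, W., and Gebser, M. 2015. Rewriting recursive aggregates in answer set programming: back to monotonicity. *Theory and Practice of Logic Programming* 15, 4–5.

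Alviano, M., Faber, W., and Gebser, M. 2023. Aggregate semantics for propositional answer set programs. *Theory and Practice of Logic Programming* 23, 1.

Anderson, M. and Dawar, A. 2017. On symmetric circuits and fixed-point logics. *Theory of Computing Systems* 60, 3.

Blass, A., Gurevich, Y., and Shelah, S. 1999. Choiceless polynomial time. *Annals of Pure and Applied Logic* 100.

Bomanson, J., Gebser, M., and Janhunen, T. 2014. Improving the normalization of weight rules in answer set programs. In *Proc. JELIA*.

Bomanson, J., Janhunen, T., and Weinzierl, A. 2019. Enhancing lazy grounding with lazy normalization in answer-set programming. In *Proc. AAAI*.

Brewka, G., Eiter, T., and Truszczyński, M. 2011. Answer set programming at a glance. *Communications of the ACM* 54, 12.

Cai, J., Fürer, M., and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 4.

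Calimeri, F., et al. 2020. ASP-Core-2 input language format. *Theory and Practice of Logic Programming* 20, 2.

Dantsin, E., Eiter, T., Gottlob, G., and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33, 3.

Dawar, A., Hella, L., and Kolaitis, P. G. 1995. Implicit definability and infinitary logic in finite model theory. In *Proc. ICALP*.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Faber, W., Pfeifer, G., and Leone, N. 2011. Semantics and complexity of recursive aggregates in answer set programming. *Artificial Intelligence* 175, 1.

Ferraris, P. 2011. Logic programs with propositional connectives and aggregates. *ACM Transactions on Computational Logic* 12, 4.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9.

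Hella, L. 1996. Logical hierarchies in PTIME. *Information and Computation* 129, 1.

Hella, L., Libkin, L., Nurmonen, J., and Wong, L. 2001. Logics with aggregate operators. *Journal of the ACM* 48, 4.

Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics* 16, 1–2.

Janhunen, T. 2023. Generalizing level ranking constraints for monotone and convex aggregates. arXiv:2308.15888.

Kolaitis, P. G. 1991. The expressive power of stratified logic programs. *Information and Computation* 90, 1.

Liu, Y. A. and Stoller, S. D. 2022. Recursive rules with aggregation: a simple unified semantics. *Journal of Logic and Computation* 32, 8.

Mazuran, M., Serra, E., and Zaniolo, C. 2013. Extending the power of Datalog recursion. *The VLDB Journal* 22, 4.

Mumick, I. S., Pirahesh, H., and Ramakrishnan, R. 1990. The magic of duplicates and aggregates. In *Proc. VLDB*.

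Mumick, I. S. and Shmueli, O. 1995. How expressive is stratified aggregation? *Annals of Mathematics and Artificial Intelligence* 15.

Ross, K. A. and Sagiv, Y. 1997. Monotonic aggregation in deductive databases. *Journal of Computer and System Sciences* 54, 1.

## Appendix A Proofs

**Proof of Proposition 1.** Every node holds shares only in its parent, so the database is tree-like. A voter has $4^s$ ports. Hence $T$ has $2((2K+1)4^s)^{d+1}<2\cdot2^{(3s+1)(d+1)}$ leaves. Every inner node has at least two children, so

$$n<4\cdot2^{(3s+1)(d+1)}\le2^{(s+1)(3d+3)}.$$

The claim on control follows by induction on the height of a node. It holds for leaves by definition. An and-node is controlled exactly if both children are, that is, if its label is $(+,+)$. An or-node has one share owned by $c$, so it is controlled exactly if some child has the label $(+,+)$. By (L2), this means that its sign is $+$. A non-leaf gate is controlled exactly if more than $K$ children are, which by (L4) means that its sign is $+$. □

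**Proof of Lemma 1.** Add the nodes of $C'\setminus C$ one at a time, parents first. It suffices to treat one node $v\notin C$ that is a root or has its parent $u$ in $C$.

If $\nu(gv)=\mu(v)$, there is nothing to do. By (L3), this is always the case when $u$ is an and-node. Otherwise we find a sibling $v'\notin C$ of $v$ with $\nu(gv')=\mu(v)$, where the two roots count as siblings.

- Suppose that $v$ is a root or $u$ is an or-node, and let $v'$ be the only sibling of $v$. By (L1) or (L2), $\{\mu(v),\mu(v')\}$ and $\{\nu(gv),\nu(gv')\}$ are the same two-element set. Thus $\nu(gv')=\mu(v)\ne\mu(v')$, which also shows that $v'\notin C$.
- Suppose that $u$ is a gate and $C'$ has spread at most $K$. At least $K$ children $v'$ of $u$ satisfy $\nu(gv')=\mu(v)$, and at most $K-1$ children of $u$ are in $C$.
- Suppose that $u$ is a gate and both labelings are proper. By (L4), $\mu$ and $\nu\circ g$ give the same multiset of signs to the children of $u$. They agree on the children in $C$, so they give the same multiset to the remaining ones.

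Since $C$ is closed, it does not meet the subtrees of $v$ and $v'$. Let $f\in G$ exchange these two subtrees and fix all other nodes. Then $gf$ agrees with $g$ on $C$, and $\nu(gfv)=\mu(v)$. The same steps apply within a subtree. □

**Proof of Lemma 2.** We use induction on $q$. For $q=0$, the set $L$ is empty.

For $q>0$, the node $u$ has two left and two right grandchildren. Conditioned on their four signs, the labelings of their subtrees are independent and uniform. The two orders of the labels in (L2) are equally likely, by symmetry. Therefore, whatever $a$ is, the left grandchildren have the signs $(+,-)$ or $(-,+)$ with probability $1/2$ each. The same holds for the right grandchildren.

One of the two sides contains fewer than $2^{q-1}$ of the given ports. Say this is the right side. By induction, the conditional distribution of the labels of $L$ in the two right subtrees is the same for all values of the four signs. These labels are thus independent of the labels in the left subtrees, and their distribution does not depend on $a$. The distribution in the left subtrees is determined by that of the two left signs, which does not depend on $a$ either. □

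**Proof of Lemma 3.** Let $C:=\mathit{cl}(e)$, and let $H$ be the subgroup of $G$ fixing $C$ pointwise. The $H$-orbits $O$ of expressions are finite, and all members of $O\cup gO$ are renamed copies of each other. It therefore suffices to prove, for every orbit $O=H\tau_0$, that

$$|\{\tau\in O\mid(e,\tau)\in R\}|=|\{\tau\in O\mid(ge,g\tau)\in R\}|.\tag{5}$$

Let $C_0:=\mathit{cl}(e,\tau_0)$. If its spread exceeds $K$, both sides are $0$. Otherwise, let $L$ be the set of nodes of $C_0$ with level at most $t$.

For $f\in G$, whether $f(e,\tau_0)$ belongs to $R$ depends only on the restriction of $\lambda\circ f$ to $L$. Indeed, if $f$ and $f'$ give the same restriction, then $f'f^{-1}$ is $t$-preserving on $fC_0$.

For uniform $h\in H$, the expression $h\tau_0$ is uniform in $O$. Moreover, $h(e,\tau_0)=(e,h\tau_0)$ and $gh(e,\tau_0)=(ge,gh\tau_0)$. Put $\mu:=\lambda\circ g$. This is a proper labeling that agrees with $\lambda$ on the nodes of $C$ with level at most $t+1$. Equation (5) follows once we show that $\lambda\circ h$ and $\mu\circ h$ have the same distribution on $L$.

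Since $t<d$, every node of level at most $t$ lies below exactly one voter $v$ of level $t+1$. Let $H_v$ consist of the elements of $H$ that move only nodes in the subtree of $v$. The groups $H_v$ generate their direct product $H_0\le H$. If $f$ is uniform in $H_0$ and independent of $h$, then $fh$ is uniform in $H$.

It thus suffices to fix $h$ and show that $\lambda\circ f$ and $\mu\circ f$ have the same distribution on $hL$. The components of $f$ are independent, so each voter $v$ of level $t+1$ can be treated separately.

*Case $v\in C$.* All nodes in the subtree of $v$ have level at most $t+1$, so $\lambda$ and $\mu$ agree on its intersection with $C$. By Lemma 1(2), some $f_0\in H_v$ satisfies $\mu=\lambda\circ f_0$ on this subtree. Multiplication by $f_0$ preserves the uniform distribution on $H_v$, so the two distributions coincide.

*Case $v\notin C$.* The subtree of $v$ does not meet $C$, so $H_v$ contains all elements of $G$ that move only its nodes. By Lemma 1(2), $H_v$ is transitive on the proper labelings of the subtree with a given sign at $v$. Hence $\lambda\circ f$ and $\mu\circ f$ are uniform proper labelings of the subtree, with signs $\lambda(v)$ and $\mu(v)$ at $v$.

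The nodes of $hL$ in this subtree lie strictly below ports of $v$. Every port above such a node has a child in the closed set $hC_0$, and this child is a voter. Hence there are at most $K<2^s$ such ports, and Lemma 2 shows that the distributions on $hL$ coincide. □

**Proof of Lemma 4.** Let $M_i$ be the stable model of $\Pi_0\cup\dots\cup\Pi_i$ on $D$, and let $M_{-1}:=D$.

Call an instance of a rule of $\Pi_i$ *active* if its built-ins hold and its aggregates are true in $M_{i-1}$. The atoms of $M_{i-1}$, viewed as facts, are also called active. Let $P_i$ be the ground normal program formed by the active rules, with built-ins and aggregates deleted.

Predicates defined in $\Pi_i$ occur neither in earlier layers nor in aggregates of $\Pi_i$. Thus the program splits at layer $i$: the part of a stable model that belongs to the earlier layers must be $M_{i-1}$, and the stable models of $\Pi_0\cup\dots\cup\Pi_i$ on $D$ are those of $P_i$. In particular, $M_i$ is the only stable model of $P_i$, and $M_{i-1}\subseteq M_i\subseteq M$. All names in $M$ occur in $D$.

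Any $g\in G$ with $\lambda\circ g=\lambda$ maps $D$ to itself, and so maps stable models to stable models. By uniqueness, it fixes $M_i$. Together with Lemma 1(2), this gives

$$A\in M_i\text{ and }\lambda\circ g=\lambda\text{ on }\mathit{cl}(A)\quad\Longrightarrow\quad gA\in M_i.\tag{6}$$

**Part 1.** For $g\in G$ and $t\ge0$, let $\lambda^{g,t}$ be the labeling that equals $\lambda$ on levels up to $t$ and $\lambda\circ g^{-1}$ on higher levels. It is loose, since looseness does not relate different levels. Moreover, $g$ is $t$-preserving on a closed set $C$ exactly if $\lambda^{g,t}\circ g=\lambda$ on $C$. Lemma 1(1) therefore yields the following extension property.

> **(E)** If $g$ is $t$-preserving on $C$, and $C'\supseteq C$ is closed with spread at most $K$, then some $g'$ agrees with $g$ on $C$ and is $t$-preserving on $C'$.

We prove by induction on $i$ that $M_i$ is $i$-invariant. Call an instance *small* if its names are in $T$ and each of its positive body atoms outside braces has spread at most $K/\ell$. The facts in $M_{i-1}$ are also called small. Every small rule has spread at most $K$.

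*Step 1: if $\rho$ is small and active, and $g$ is $i$-preserving on $\mathit{cl}(\rho)$, then $g\rho$ is small and active.*

For facts, this holds because $M_{i-1}$ is $i$-invariant, by induction or by the assumption on $D$. For instances, $g$ preserves smallness and built-ins. It remains to consider an aggregate $\alpha\{\bar t:\varphi\}\odot u$ of a rule $r$, so that $i\ge1$.

Let $R$ be the set of pairs $(\rho',\tau)$ such that $\rho'$ is a small instance of $r$ in which this aggregate collects $\tau$ in $M_{i-1}$. Take such a pair and a local substitution $\eta$ witnessing it. Every name in $\rho'$ and $\eta$ occurs in a positive body atom of $\rho'$ or in a positive atom of $\varphi\eta$. These are at most $\ell$ atoms, each of spread at most $K/\ell$. Hence $\mathit{cl}(\rho',\eta)$, which includes $\mathit{cl}(\rho',\tau)$, has spread at most $K$.

Let $f$ be $(i-1)$-preserving on $\mathit{cl}(\rho',\tau)$. By (E), we may assume that it is so on $\mathit{cl}(\rho',\eta)$. Since $M_{i-1}$ is $(i-1)$-invariant, $f$ preserves the truth of all literals in $\varphi\eta$. Thus $(f\rho',f\tau)\in R$, and $R$ is $(i-1)$-invariant.

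By Lemma 3 and the defining property of aggregation functions, $\alpha$ takes the same value in $\rho$ and in $g\rho$. This value has no names, and $\odot$ is invariant under renamings. So the aggregate is true in $g\rho$.

*Step 2: transferring the stable model.*

Let $A\in M_i$, let $g$ be $i$-preserving on $\mathit{cl}(A)$, and put $\nu:=\lambda^{g,i}$. Call $f\in G$ *good for* an expression $e$ if $\nu\circ f=\lambda$ on $\mathit{cl}(e)$. In that case, $f$ is $i$-preserving on $\mathit{cl}(e)$, and $f^{-1}$ is $i$-preserving on $\mathit{cl}(fe)$. Define

$$M':=\{fB\mid B\in M_i,\ f\text{ good for }B\}.$$

Then $gA\in M'$, and every atom of $M'$ has spread at most $K/\ell$. For every atom $B$ with names in $T$ and every $f$ good for $B$,

$$B\in M_i\iff fB\in M'.\tag{7}$$

The direction from left to right is the definition. For the converse, suppose that $fB=f'B'$ with $B'\in M_i$ and $f'$ good for $B'$. Then $f^{-1}f'$ maps $B'$ to $B$ and preserves $\lambda$ on $\mathit{cl}(B')$, so (6) applies.

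We show that $M'$ is a stable model of $P_i$. First, let $\rho$ be an active rule whose body in $P_i$ is true in $M'$. Then $\rho$ is small. Lemma 1(1), applied to the empty set and $\mathit{cl}(\rho)$, gives $h\in G$ with $\lambda\circ h=\nu$ on $\mathit{cl}(\rho)$. Thus $h^{-1}$ is good for $h\rho$. By Step 1, $h\rho$ is active, and by (7) its body is true in $M_i$. Its head is therefore an atom of $M_i$, and by (7) the head of $\rho$ is in $M'$. Hence $M'$ is a model of $P_i$.

Second, we show that $fB$ is derivable in the reduct $P_i^{M'}$ whenever $B\in M_i$ and $f$ is good for $B$. We use induction on the step at which $B$ is derived in $P_i^{M_i}$. The active rule $\rho$ deriving $B$ is small. By Lemma 1(1), we may change $f$ outside $\mathit{cl}(B)$ so that it becomes good for $\rho$. Then $f\rho$ is active by Step 1. Its negated atoms are outside $M'$ by (7), and its positive body atoms are derivable by induction. So $fB$ is derivable.

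Thus $M'$ is a stable model of $P_i$. Uniqueness gives $M'=M_i$, so $gA\in M_i$. This completes the induction.

Finally, an element of $G$ that exchanges the two trees is $d$-preserving on $\{r_+\}$, because $r_+$ has level $d+1$. This gives the claim on $p(r_+)$ and $p(r_-)$.

**Part 2.** Let $A\in M$ have spread $\sigma$, and let $G_\lambda:=\{g\in G\mid\lambda\circ g=\lambda\}$. The $G_\lambda$-orbit of $A$ lies in $M$. An element fixes $A$ exactly if it fixes $\mathit{cl}(A)$ pointwise.

List the nodes of $\mathit{cl}(A)$ by increasing distance from the roots. The size of the orbit of $A$ is the product, over these nodes $v$, of the number of images of $v$ under the elements of $G_\lambda$ that fix all earlier nodes. A voter can be moved to every sibling of the same sign that is not earlier in the list, since their labeled subtrees are isomorphic by Lemma 1(2).

Suppose that $\mathit{cl}(A)$ contains $j$ of the $k\in\{K,K+1\}$ children of some gate that have a given sign. They contribute a factor $k(k-1)\cdots(k-j+1)$, which is at least $2^j$ because $k\ge4$. Multiplying over all gates and signs gives $|M|\ge2^\sigma$. □

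**Proof of Theorem 1.** For the first part, Proposition 1 gives $\mathit{ctl}(r_+)\in M$ and $\mathit{ctl}(r_-)\notin M$. By Lemma 4(1), some atom of $M$ has spread greater than $K/\ell$. By Lemma 4(2), $|M|>2^{K/\ell}$. Moreover, $K=2^s-1>2^{s+1}/3>n^{1/(3d+3)}/3$.

For the second part, consider a function-free program of depth $d$ and width $\ell$. Let $k$ bound the arities of its predicates and of those in the database. A path from a root contains at most $d+1$ voters, so every atom has spread at most $k(d+1)$. Choose $s$ with $K\ge\ell k(d+1)$. By Lemma 4(1), the program does not separate $r_+$ from $r_-$ on $D_{d,s}$. □

**Proof of Theorem 2.** The program has no negation and no constraints, so it is deterministic.

Every company has a class between $1$ and $d$. The shareholders of a company of class $i$, other than $c$, have class at most $i$. Fewer than $m$ of them have class $i$. For $i=1$, this holds because the subtree has at most $m$ nodes. For $i>1$, it holds because their subtrees are disjoint and have more than $m^{i-1}$ nodes each.

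Assume that $p_{i-1}$ holds exactly for $c$ and the controlled companies of class below $i$. For a company $y$ of class $i$, the atom $\mathit{acc}_i(y,L,S)$ is derived exactly if

- $L$ is a repetition-free list of class-$i$ shareholders of $y$ that satisfy $p_i$, and
- $S$ is the number of shares of $y$ held by members of $L$ and by shareholders satisfying $p_{i-1}$.

Since shares are positive, the last rule of (2) acts on class $i$ exactly as the recursive rule of (1). By induction, $p_d$ holds exactly for $c$ and the controlled companies.

There are at most $m^m$ lists for each company, and the company and the list determine $S$. The stable model thus has $O(n^2+dn+nm^m)=2^{O(n^{1/d}\log n)}$ atoms. □

**Proof of Theorem 3.** Represent the forest by the following facts:

- $\mathit{base}(y)$ for every positive leaf $y$;
- $\mathit{or}(y,z)$ for every child $z$ of an or-node $y$;
- $\mathit{and}(y,z,z')$ for every and-node $y$ with left child $z$ and right child $z'$;
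- $\mathit{gate}(y,K)$ and $\mathit{in}(y,z,1)$ for every non-leaf gate $y$ and child $z$.

This database is $0$-invariant. Consider the following rules, for $0\le i\le d+1$ and $1\le j\le d+1$:

$$
\begin{aligned}
p_0(Y)&\leftarrow\mathit{base}(Y)\\
p_i(Y)&\leftarrow\mathit{or}(Y,Z)\wedge p_i(Z)\\
p_i(Y)&\leftarrow\mathit{and}(Y,Z,Z')\wedge p_i(Z)\wedge p_i(Z')\\
p_j(Y)&\leftarrow\mathit{gate}(Y,B)\wedge\mathrm{COUNT}\{W,Z:p_{j-1}(Z)\wedge\mathit{in}(Y,Z,W)\}>B
\end{aligned}\tag{8}
$$

They form a program of depth $d+1$ as required in the first part. As in Proposition 1, $p_i$ holds exactly for the positive nodes of level $i$. So $p_{d+1}$ separates $r_+$ from $r_-$. The proof of Theorem 1, applied to $p_{d+1}$ and these databases for all $s\ge3$, gives the second part. □

**Proof of Theorem 4.** Suppose that $(\alpha,\odot)$ is bounded, with constant $k$. Code finite multisets of integers by integers. Consider an aggregate $\alpha\{\bar t:\varphi\}\odot u$ in a rule with global variables $\bar Z$, and let $\beta$ be the conjunction of the body atoms outside braces. With a fresh predicate $\mathit{has}$, add the rules

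$$
\begin{aligned}
\mathit{has}(\bar Z,\ulcorner\emptyset\urcorner)&\leftarrow\beta\\
\mathit{has}(\bar Z,L')&\leftarrow\mathit{has}(\bar Z,L)\wedge\varphi_1\wedge\dots\wedge\varphi_j\wedge\mathit{add}_j(L,\bar t_1,\dots,\bar t_j,L')\qquad(1\le j\le k).
\end{aligned}
$$

The pairs $(\bar t_i,\varphi_i)$ are copies of $(\bar t,\varphi)$ with disjoint local variables. The built-in $\mathit{add}_j$ states that the $j$ tuples are distinct and have the same weight $w$, that $w$ does not occur in the multiset coded by $L$, and that $L'$ codes this multiset with $j$ copies of $w$ added. Replace the aggregate by $\mathit{has}(\bar Z,L)$ and a built-in testing $\alpha(S)\odot u$ for the multiset $S$ coded by $L$.

Fix a finite interpretation of the original predicates and an instance satisfying $\beta$. The new rules derive exactly the submultisets of the collected weights in which all multiplicities are at most $k$. If one of them passes the test, the aggregate is true by monotonicity. If the aggregate is true, the largest of them passes by boundedness. Replacing all aggregates in this way therefore preserves the least model on the original predicates. The resulting program has no negation and no aggregates.

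Conversely, suppose that $(\alpha,\odot)$ is not bounded. Obtain a plain program from (8) by identifying all $p_i$ with one predicate $p$, and replacing $\mathrm{COUNT}$ and $>$ by $\alpha$ and $\odot$. This program does not depend on $d$.

Assume that it has a rewriting as in the theorem, of depth $d$, and choose $s$ as in the proof of Theorem 1(2). By unboundedness and monotonicity, there are a multiset $S$, an integer $b$, and a weight $w$ occurring at least $K$ times in $S$, such that $\alpha(S)\odot b$ is false and becomes true when one copy of $w$ is added. Let $w_1,\dots,w_q$ list what remains of $S$ after removing $K$ copies of $w$.

Modify the database from the previous proof as follows. Use $\mathit{gate}(y,b)$ and $\mathit{in}(y,z,w)$ for non-leaf gates $y$ and their children $z$. Add $\mathit{base}(j)$ and $\mathit{in}(y,j,w_j)$ for all such $y$ and all integers $1\le j\le q$.

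The result is $0$-invariant. A gate with $K$ children in $p$ collects the weights $S$, and a gate with $K+1$ such children collects $S$ and one more copy of $w$. Hence the plain program derives $p(r_+)$ but not $p(r_-)$. This contradicts Lemma 4(1). □

**Proof of Theorem 5.**

**Part 1.** The aggregates of (4) occur only in constraints, so they are stratified in every aggregate-free context. For a set $I$ of non-auxiliary atoms, let $P(I):=\{x\mid p(x)\in I\}$. If $|P(I)|\le b$, put $\mathit{ext}(I):=I\cup\{\mathit{no}\}$. Otherwise put

$$\mathit{ext}(I):=I\cup\{\mathit{yes},\mathit{aux}\}\cup\{\mathit{at}(x,i)\mid x\in P(I),\,1\le i\le b\}\cup\{\mathit{from}(x,i)\mid x\in P(I),\,1\le i\le b+1\}.$$

Consider a model of the aggregate-free rules of (4) that contains $\mathit{yes}$ and has non-auxiliary part $J$ with $|P(J)|>b$. Either some $x\in P(J)$ satisfies $\mathit{from}(x,b+1)$, or two elements of $P(J)$ share a position. In both cases $\mathit{aux}$ holds. So the model contains $\mathit{goal}$ and includes $\mathit{ext}(J)$.

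It follows that every model of (4) with non-auxiliary part $I$ includes $\mathit{ext}(I)$, and that $I$ satisfies (3). Conversely, if $I$ satisfies (3), then $\mathit{ext}(I)$ satisfies (4). By minimality, every stable model of the rewritten program has the form $\mathit{ext}(I)$.

Now let $I$ satisfy (3), and let $J\subseteq I$. We claim that $J$ is the non-auxiliary part of a model $J'\subseteq\mathit{ext}(I)$ of the reduct of (4) if and only if $J$ satisfies (3). There are three cases.

- If $|P(I)|\le b$, then $J$ satisfies (3), and $J':=J\cup\{\mathit{no}\}$ is such a model.
- If $|P(J)|>b$, then any such $J'$ contains $\mathit{yes}$ and hence $\mathit{goal}$. Conversely, if $\mathit{goal}\in J$, we can take $J':=\mathit{ext}(J)$.
- If $|P(J)|\le b<|P(I)|$, then $J$ satisfies (3). Choose an injection $\pi$ from $P(J)$ to $\{1,\dots,b\}$. Obtain $J'$ by adding $\mathit{yes}$, the atoms $\mathit{at}(x,\pi(x))$, and the atoms $\mathit{from}(x,i)$ for $1\le i\le\pi(x)$.

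For $J=I$, the only such model is $\mathit{ext}(I)$. Since $\Delta$ and $D$ contain no auxiliary predicates, $\mathit{ext}(I)$ is stable for the rewritten program exactly if $I$ is stable for the original one. The bound on auxiliary atoms is immediate from the definition of $\mathit{ext}$.

**Part 2.** Let $U$ be a set of $2b+1$ names. For $J\subseteq U$, let

$$D_J:=\{\mathit{bound}(b)\}\cup\{\mathit{dom}(x)\mid x\in U\}\cup\{p(x)\mid x\in J\}.$$

The program $\{(3)\}\cup\Delta$ has exactly one stable model on $D_J$. If $|J|>b$, it contains $\mathit{goal}$ and includes $D_U$. Otherwise it does not contain $\mathit{goal}$. The same therefore holds for $\Gamma\cup\Delta$.

Let $M$ be the stable model of $\Gamma\cup\Delta$ on $D_U$, and let $Q:=(\Gamma\cup\Delta)^M$. By uniqueness, $M$ and $Q$ are invariant under all permutations of $U$. Since $|U|\ge5$, an atom with $j$ names has at least $2^j$ images. Assume that $|M|\le2^{b/\ell}$. Then every atom of $M$ has at most $b/\ell$ names, and every rule of $Q$ whose body is true in $M$ has at most $b$ names.

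Choose $J,J'\subseteq U$ with $|J|=b+1$ and $|J'|=b$. The stable model on $D_J$ includes $D_U$, so it is also stable on $D_U$ and equals $M$. Thus $Q$ derives $\mathit{goal}$ from $D_J$.

We claim that if $Q$ derives an atom $A$ from $D_J$, then it derives $\pi A$ from $D_{J'}$, for every permutation $\pi$ of $U$ such that

$$x\in J\iff\pi x\in J'\qquad\text{for all names $x$ in $A$}.$$

This is clear for $A\in D_J$. Otherwise, the rule deriving $A$ has at most $b$ names. Both $J'$ and $U\setminus J'$ have at least $b$ elements. Hence $\pi$ can be changed outside the names of $A$ so that the equivalence holds for all names of the rule. The image of the rule is in $Q$, and the claim follows by induction on derivations.

So $Q$ derives $\mathit{goal}$ from $D_{J'}$. It then derives all of $D_U$ by $\Delta$, and hence exactly $M$. This makes $M$ a stable model on $D_{J'}$ that contains $\mathit{goal}$, a contradiction. □
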